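\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ns}[1]{\|#1\|_*}
\newcommand{\nsup}[1]{\|#1\|_\infty}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\title{Policy Mirror Descent Keeps Its Value Functions Smooth:\\
Optimal Rates for Neural Policy Optimization\\ under Deterministic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

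\begin{document}
\maketitle

\begin{abstract}
Standard guarantees for policy gradient methods with a learned critic need the value function of every iterate to be easy to approximate. For neural policy mirror descent (NPMD), this has been derived from smoothness of the transitions in total variation, a condition that excludes deterministic control systems. Under deterministic dynamics a value function can be as rough as its policy, and the policy sharpens as training proceeds.
We show that mirror descent supplies the missing regularity by itself. On every MDP with Lipschitz costs and Wasserstein-Lipschitz dynamics, the value functions of the exact, unregularized iterates stay in one H\"older ball for all time, provided that the step sizes grow at a small geometric ratio. At a large ratio, their metric entropy can be superpolynomial even in dimension one.
We then show that NPMD follows the exact iterates if the Lipschitz constraint on the $k$-th actor is set by the number of ones in the binary expansion of $k$. When the initial distribution covers a state space of intrinsic dimension $d$, the last iterate is $\epsilon$-optimal at every state after $\tilde O(\epsilon^{-d/\alpha}(1+\sigma^2\epsilon^{-2}))$ samples, where $\alpha$ is the H\"older exponent and $\sigma$ is the transition noise. The bound is free of the ambient dimension, quasi-polynomial in the horizon, and minimax optimal in $\epsilon$ and $\sigma$ up to polylogarithmic factors. For deterministic dynamics it is $\tilde O(\epsilon^{-d/\alpha})$.
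\end{abstract}

\section{Introduction}

Policy gradient methods such as TRPO and PPO \citep{trpo,ppo} alternate between fitting a network to observed returns and moving the policy a short distance. They are routinely trained in deterministic simulators whose observations are high dimensional but have few degrees of freedom. A theory of these methods has to explain why the regression problems that they generate can be solved.

Most analyses assume this \citep{agarwal,yuan,alfano}. \citet{xu} proved it from properties of the environment. For states on a $d$-dimensional manifold in $\RR^D$, they showed that neural policy mirror descent (NPMD) needs $\tilde O(\epsilon^{-d/\alpha-2})$ samples. Their key condition is that the transition kernel is $\alpha$-H\"older in total variation. The transitions then smooth out any policy, and all value functions $Q^\pi$ lie in one H\"older ball.

Distinct point masses are at total variation distance one. On a connected state space, a deterministic system therefore meets this condition only if its next state does not depend on its current state. So the guarantee does not reach the deterministic simulators that motivate it. The obstacle is real. If the state never moves and action $a\in\{0,1\}$ costs $a$, then
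\[
Q^\pi(s,a)=a+\tfrac{\gamma}{1-\gamma}\,\pi(1|s),
\]
which is exactly as rough as $\pi$. In general there is a feedback loop: a sharper policy has a rougher value function, which is added to the logits and produces a still rougher policy. Bounding this loop one step at a time puts a power of the horizon in the \emph{exponent} of $1/\epsilon$.

We show that policy mirror descent (PMD) nearly conserves a quantity that keeps the loop under control, and that this structure can be made to survive the repeated refitting of networks. Table~\ref{tab} places the result.

\begin{table}[tb]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Method & Source of regularity & Deterministic dynamics & Complexity\\ \hline\hline
NPG (P), \citet{yuan} & assumed for the iterates & if the assumption holds & $\tilde O(\epsilon^{-2})$, error floor\\ \hline
$Q$-learning (V), \citet{song} & Lipschitz $Q^\star$ & covered & $\tilde O(\epsilon^{-d-2})$\\ \hline
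NPMD (P), \citet{xu} & transition noise & excluded & $\tilde O(\epsilon^{-d/\alpha-2})$\\ \hline
NPMD (P), this paper & the PMD update & covered & $\tilde O(\epsilon^{-d/\alpha}(1+\sigma^2/\epsilon^2))$\\ \hline
\end{tabular}
\caption{Policy-based (P) and value-based (V) guarantees. The rows differ in their coverage assumptions and horizon dependence; see Section~\ref{sec:disc}.}
\label{tab}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item[(1)] \emph{Small steps keep the value functions smooth.} Take the step sizes $\eta_k=r(1+r)^k$ with $r$ at most an inverse polynomial in the horizon and $\log|\cA|$. Exact PMD then converges linearly, and the H\"older norms of $Q^{\pi_k}$ are bounded uniformly in $k$ (Theorem~\ref{thm:exact}). Our condition covers deterministic Lipschitz systems, Wasserstein-Lipschitz kernels, and the kernels of \citet{xu}.
\item[(2)] \emph{Large steps can destroy smoothness.} For large $r$, the Lipschitz constant of $Q^{\pi_k}$ can be $e^{\Omega(k^2)}$ on one-dimensional systems with nonexpansive dynamics. Representing these functions to accuracy $\epsilon$ takes $\epsilon^{-\Omega(\log(1/\epsilon))}$ bits (Theorem~\ref{thm:rough}). The step size thus decides whether the targets of the critic can be represented at all, an effect that tabular theory cannot see.
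\item[(3)] \emph{NPMD attains the optimal rate.} With a binary schedule for the Lipschitz constraints, NPMD with Monte Carlo returns needs $\tilde O(|\cA|\epsilon^{-d/\alpha}(1+\sigma^2\epsilon^{-2}))$ samples (Theorem~\ref{thm:main}), and no algorithm has a better rate (Theorem~\ref{thm:lower}). The guarantee holds for the last iterate at every state. It allows arbitrarily overparameterized networks and makes no assumption on the iterates.
\end{enumerate}
Dynamic programming on a discretized state space can also reach these rates. What is new, to our knowledge, is that an unregularized policy gradient method reaches them without bootstrapping and without help from transition noise.

\subsection{Related Work}

\textbf{Policy mirror descent.}
Tabular PMD converges linearly once its step sizes grow fast enough \citep{lan,xiao}, and faster growth does not harm these guarantees. With function approximation, one assumes small approximation errors along the iterates \citep{agarwal,yuan,alfano}, realizability of every $Q^\pi$ \citep{zorba}, or gradient dominance \citep{sherman}. Realizability of the optimal policy alone is not enough for classical policy search \citep{kls}. The actor--critic scheme, the form of the step sizes, and the Lipschitz-restricted networks that we use are from \citet{xu}.

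\textbf{Lipschitz MDPs.}
Smoothness of the optimal value function is classical \citep{hinderer}. It underlies the value-based guarantees of \citet{song}, \citet{sinclair} and \citet{haussmann}; see \citet{maran} for a lower bound. Smoothness of $Q^\pi$ is known in terms of a given bound on the Lipschitz constant of $\pi$ \citep{rachelson,pirotta}. With finitely many actions, that constant diverges as the policy approaches an optimal policy that switches actions.

\textbf{The regularization path.}
\citet{muller} proved that the continuous-time natural policy gradient flow passes through the optimal policies of the entropy-regularized problems. Lemma~\ref{lem:step} is a discrete-time form of that fact with an explicit remainder. Our contribution here is to control the remainder, uniformly in time and in H\"older norm. \citet{vdl} follow the same path with a different method, annealed soft fitted $Q$-iteration.

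\textbf{Uniform error bounds and binary schedules.}
Sup-norm bounds for Lipschitz least squares by perturbation arguments appear in \citet{shz}. On raw data this estimator can be suboptimal when $d\ge3$ \citep{supnorm}, so we average locally first. Our schedule borrows the binary-counter pattern of reversible simulation and checkpointing \citep{bennett,griewank}.

\subsection{Notation}
For $x\in\RR^{|\cA|}$, let
\[
\psi(x)=-\log\Bigl(\frac1{|\cA|}\sum_a e^{-x_a}\Bigr),\qquad
p(x)=\nabla\psi(x)=\Bigl(\frac{e^{-x_a}}{\sum_{a'}e^{-x_{a'}}}\Bigr)_{a\in\cA}.
\]
The function $\psi$ is concave, $1$-Lipschitz in $\nsup{\cdot}$, and zero at zero. Since $\psi(x)-\ip{p(x)}{x}$ is the KL divergence of $p(x)$ from the uniform distribution,
\begin{equation}\label{eq:softmin}
\min_a x_a\le\ip{p(x)}{x}\le\psi(x)\le\min_a x_a+\log|\cA|.
\end{equation}
These operations act state by state on functions on $\cS\times\cA$. All functions are bounded and measurable. For an integer $k\ge0$, $w(k)$ is the number of ones in its binary expansion.

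\subsection{Roadmap}
Section~\ref{sec:bg} gives the setting and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:res} states the results, and Section~\ref{sec:disc} discusses their limits. The longer proofs are in the appendices.

\section{Background}\label{sec:bg}

\subsection{Markov Decision Process}
The MDP has a compact state space $\cS\subset\RR^D$, a finite action set $\cA$, a kernel $\cP$, a cost $c:\cS\times\cA\to[0,1]$, and a discount $\gamma\in(0,1)$. Write $(\cP v)(s,a)=\EE_{s'\sim\cP(\cdot|s,a)}v(s')$. The value functions solve
\[
Q^\pi=c+\gamma\cP V^\pi,\quad V^\pi=\ip{\pi}{Q^\pi},\qquad
Q^\star=c+\gamma\cP V^\star,\quad V^\star=\min_aQ^\star(\cdot,a).
\]
The learner can draw an initial state from $\rho$ and act from there. Each draw or transition is one sample. A \emph{noise level} is a number $\sigma$ such that $|V^\star(s')-\cP V^\star(s,a)|\le\sigma$ almost surely under every $\cP(\cdot|s,a)$. One may always take $\sigma=1/(1-\gamma)$, and $\sigma=0$ for deterministic dynamics.

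\subsection{State Space and Smoothness}

\begin{assumption}[Low-dimensional state space]\label{as:space}
The set $\cS$ carries a metric $d_\cS$, and there are $d\ge1$ and $c_\rho,\omega\in(0,1]$ such that:
(i) $d_\cS(s,s')\le2\|s-s'\|_2$ whenever $\|s-s'\|_2\le\omega/2$;
(ii) $\rho\{s':\|s'-s\|_2\le t\}\ge c_\rho t^d$ for all $s\in\cS$ and $t\in(0,1]$.
\end{assumption}

This holds for a compact connected $d$-dimensional manifold of positive reach with its geodesic distance, when $\rho$ has a density bounded below \citep{nsw}. The Euclidean metric also satisfies (i).

Given $\alpha\in(0,1]$ and $L\ge1$, define
\[
[v]=\sup_{s\ne s'}\frac{|v(s)-v(s')|}{d_\cS(s,s')^\alpha},\qquad
\ns{v}=\max\{\nsup{v},[v]/L\}.
\]
For functions on $\cS\times\cA$ we take the maximum over actions.

\begin{assumption}[Smooth dynamics]\label{as:mdp}
We have $\ns{c}\le1$, and there is $\theta\in[\gamma,1)$ such that $\gamma\ns{\cP v}\le\theta\ns{v}$ for all $v$.
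\end{assumption}

Throughout, we put
\[
H=\frac1{1-\theta},\qquad B=H(4+\log|\cA|).
\]
Assumption~\ref{as:mdp} asks $\cP$ to preserve smoothness. It does not ask $\cP$ to create any. For $L\ge[c]$, it holds in the following cases.
\begin{itemize}
\item \emph{Deterministic dynamics.} Let $s'=F_a(s)$, where $F_a$ is $L_F$-Lipschitz and $L_F\ge1$. Then $[\cP v]\le L_F^\alpha[v]$, so $\theta=\gamma L_F^\alpha$ works if it is below one. One can always choose $\alpha$ with $L_F^\alpha\le\gamma^{-1/2}$, and then $H\le2/(1-\gamma)$. Thus every Lipschitz system with Lipschitz costs is covered.
\item \emph{Wasserstein-Lipschitz kernels.} If $s\mapsto\cP(\cdot|s,a)$ is $L_F$-Lipschitz in $W_1$, the same bound follows by coupling and Jensen's inequality.
\item \emph{The kernels of \citet{xu}.} If the kernel is $\alpha$-H\"older in total variation with constant $L_\cP$, then $[\cP v]\le2L_\cP\nsup{v}$. So $\theta=\gamma$ works for $L\ge2L_\cP$.
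\end{itemize}

\subsection{Neural Networks}
Let $\cB(\Lambda)=\{g:\cS\to\RR\mid\ns{g}\le\Lambda\}$. We call $\Lambda$ the \emph{budget}. We need only one property of the networks.

\begin{definition}[Admissible networks]
Classes $\cF(\Lambda)$ of networks, compact in $\nsup{\cdot}$, are \emph{$\varepsilon$-admissible} if the Hausdorff distance in $\nsup{\cdot}$ between $\cF(\Lambda)$ and $\cB(\Lambda)$ is at most $\varepsilon\Lambda$.
\end{definition}

To get such a class, take any architecture with bounded weights that approximates $\cB(\Lambda)$ to accuracy $\varepsilon\Lambda$, and keep the networks within $\varepsilon\Lambda$ of $\cB(\Lambda)$. Up to constants, this is the approximately Lipschitz restriction of \citet[Section 4.2]{xu}. They prove that on a compact manifold of positive reach, ReLU convolutional networks with $\tilde O(D^3m)$ parameters approximate every H\"older $g$ with uniform error $([g]+\nsup{g})m^{-\alpha/d}$. Their architecture is therefore large enough once $m\ge((L+1)/\varepsilon)^{d/\alpha}$. We need no upper bound on the size.

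\section{Neural Policy Mirror Descent}\label{sec:alg}

Logits $z:\cS\times\cA\to\RR$ define the policy $\pi_z=p(z)$. Fix $r>0$, and let
\[
\tau_k=(1+r)^k,\qquad\eta_k=r\tau_k .
\]
These are the step sizes of \citet{xu}, with $1/(1+r)$ in place of their shifted discount factor. \emph{Exact PMD} starts at $z_0=0$ and iterates
\begin{equation}\label{eq:pmd}
z_{k+1}=z_k+\eta_kQ^{\pi_{z_k}} .
\end{equation}
We write $S_{j,k}z$ for the result at iteration $k$ of running \eqref{eq:pmd} from $z$ at iteration $j$.

NPMD keeps an actor $f_k$ and a critic $q_k$, each with one network per action, and plays $\pi_k=p(\tau_kf_k)$. Both are fitted on a finite set $X\subset\cS$ of \emph{landmarks} with spacing of order $h$. The budgets are
\begin{equation}\label{eq:budget}
\Lambda_k=(4H)^{w(k)} .
\end{equation}

\subsection{Critic Update}
For each action $a$, draw $s_1,\dots,s_N$ from $\rho$. From each $s_i$, take action $a$, then follow $\pi_k$, and record the discounted cost $Y_i$ of the first $T$ steps. For $x\in X$, let $I_{x,a}=\{i:\|s_i-x\|_2\le h\}$. Let $\bar Y_{x,a}$ be the average of $Y_i$ over $I_{x,a}$, or zero if this set is empty. The critic is
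\begin{equation}\label{eq:critic}
q_k(\cdot,a)\in\argmin_{q\in\cF(3HB\Lambda_k)}\sum_{x\in X}\bigl(q(x)-\bar Y_{x,a}\bigr)^2 .
\end{equation}

\subsection{Actor Update}
Dividing \eqref{eq:pmd} by $\tau_{k+1}$ and inserting the critic gives the target for the next actor:
\begin{equation}\label{eq:actor}
f_{k+1}(\cdot,a)\in\argmin_{f\in\cF(\Lambda_{k+1})}\sum_{x\in X}\Bigl(f(x)-\frac{f_k(x,a)+r\,q_k(x,a)}{1+r}\Bigr)^2 .
\end{equation}

\begin{algorithm}[H]
\caption{NPMD with a binary budget schedule}\label{alg}
\KwIn{ratio $r$, iterations $K$, radius $h$, batch size $N$, rollout length $T$}
Draw $N$ states from $\rho$, and let $X$ be a maximal subset with Euclidean distances greater than $h/2$\;
Set $f_0=0$\;
\For{$k=0$ \KwTo $K-1$}{
Collect $N$ rollouts of $\pi_k=p(\tau_kf_k)$ for each first action\;
Fit $q_k$ by \eqref{eq:critic} and $f_{k+1}$ by \eqref{eq:actor}\;
}
\KwOut{$\pi_K$}
\end{algorithm}

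\begin{remark}
The essential change from \citet{xu}, who keep the budget fixed, is \eqref{eq:budget}. We also average targets locally, start rollouts from $\rho$, and use whole returns in place of one sampled future cost. The returns contain no entropy bonus and no bootstrapped value.
\end{remark}

\section{Main Results}\label{sec:res}

We first study the exact iterates. We then show that the networks follow them when the averaged returns are accurate, and finally count the samples that this accuracy takes.

\subsection{Smoothness of the Exact Iterates}

Define
\[
\Phi(z)=z-\gamma\cP\psi(z),\qquad e_k(z)=\nsup{\Phi(z)-\tau_kc}.
\]
Thus $\Phi(z)$ is the cost function for which $z$ solves the soft Bellman equation. We call $e_k(z)$ the \emph{defect}. Note that $e_0(0)\le1$. The properties of $\psi$ and Assumption~\ref{as:mdp} give
\begin{equation}\label{eq:equiv}
\tfrac1H\nsup{z-z'}\le\nsup{\Phi(z)-\Phi(z')}\le2\nsup{z-z'},\qquad
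\tfrac1H\ns{z}\le\ns{\Phi(z)}\le2\ns{z},
\end{equation}
the latter whenever $\ns{z}<\infty$. In the coordinates $\Phi$, PMD is almost a translation.

\begin{lemma}\label{lem:step}
Let $\eta>0$, $\pi=\pi_z$, $z^+=z+\eta Q^\pi$ and $\pi^+=\pi_{z^+}$. Put $R=\psi(z)+\eta V^\pi-\psi(z^+)$. Then
\[
\Phi(z^+)=\Phi(z)+\eta c+\gamma\cP R,\qquad
0\le R\le\eta\ip{\pi-\pi^+}{Q^\pi}\le\eta(V^\pi-V^{\pi^+}).
\]
\end{lemma}
\begin{proof}
The identity follows from $Q^\pi-\gamma\cP V^\pi=c$. Concavity gives $\eta\ip{\pi^+}{Q^\pi}\le\psi(z^+)-\psi(z)\le\eta\ip{\pi}{Q^\pi}$, which yields the first two inequalities. The function $u=V^\pi-V^{\pi^+}$ solves $u=\ip{\pi-\pi^+}{Q^\pi}+\gamma\ip{\pi^+}{\cP u}$. Iterating this equation writes $u$ as a series of nonnegative terms, the first of which is $\ip{\pi-\pi^+}{Q^\pi}$.
\end{proof}

The value function, which carries the feedback from the policy, has disappeared from the first-order term. It enters only through the second-order remainder $R$.

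\begin{theorem}[Small ratio]\label{thm:exact}
Suppose Assumption~\ref{as:mdp} holds and $r\le1/(20H^2B^2)$. Then exact PMD satisfies, for every $k\ge0$,
\[
\ns{Q^{\pi_{z_k}}}\le9H^2B,\qquad\nsup{V^{\pi_{z_k}}-V^\star}\le3B(1+r)^{-k}.
\]
More generally, let $j\le k$ and $e_j(z),e_j(z')\le2$, and put $\mu=10r^2H^2B^2$. Then:
\begin{enumerate}
\item[(a)] $e_k(S_{j,k}z)\le e_j(z)+\min\{3rB,\ 2(k-j)r^2B^2\}$;
\item[(b)] if $\ns{z}\le\Lambda\tau_j$ with $\Lambda\ge1$, then $\ns{S_{j,k}z}\le4H\Lambda\tau_k$;
\item[(c)] $\nsup{S_{j,k}z-S_{j,k}z'}\le2H(1+\mu)^{k-j}\nsup{z-z'}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The policies may converge to a discontinuous limit, and yet their value functions remain uniformly smooth. Some restriction on $r$ is necessary.

\begin{theorem}[Large ratio]\label{thm:rough}
Let $\gamma=1/2$, $|\cA|=2$, $r\ge160$ and $n\ge2$. There are a state space made of $3n+3$ unit segments, deterministic $1$-Lipschitz dynamics, an iteration $k\in[n,2n]$, and a family $\mathcal C$ of $1$-Lipschitz costs with $\log_2|\mathcal C|\ge2^{n^2}/8$, such that the following holds. The functions $Q^{\pi_{z_k}}(\cdot,1)$ that exact PMD produces for the costs in $\mathcal C$ are pairwise at least $2^{-11n}$ apart in $L^2(\rho)$, where $\rho$ is uniform. Some of them have Lipschitz constant at least $2^{n^2-11n}$.
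\end{theorem}

The proof is in Appendix~\ref{app:rough}. With $\epsilon=2^{-11n}$, any class that approximates all these targets to within $\epsilon/3$ needs $\epsilon^{-\Omega(\log(1/\epsilon))}$ bits to describe a member. The same MDPs satisfy Assumption~\ref{as:mdp} with $\alpha=L=1$ and $H=2$. For a small constant $r$, Theorem~\ref{thm:exact} therefore bounds their Lipschitz constants by an absolute constant. The growth $e^{\Theta(k^2)}$ is the fastest possible at any fixed ratio (Remark~\ref{rem:crude}).

\subsection{Iteration Complexity with Function Approximation}

Given $\epsilon\in(0,1)$, we set
\begin{equation}\label{eq:params}
\begin{gathered}
\iota=\log\frac{3B}{\epsilon},\quad r=\frac1{40H^2B^2\iota},\quad K=\Bigl\lceil\frac{\iota}{\log(1+r)}\Bigr\rceil,\quad J=\lceil\log_2(K+1)\rceil,\quad\Gamma=(9H)^J,\\
\xi=\frac1{4\Gamma},\quad\zeta=\frac{\xi}{\Gamma\tau_K},\quad h=\frac12\min\Bigl\{\omega,\Bigl(\frac\zeta L\Bigr)^{1/\alpha}\Bigr\},\quad M=\frac{(4/h)^d}{c_\rho}.
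\end{gathered}
\end{equation}
Since $\log(1+r)\ge2r/3$ and $2^J\le2K$, these choices give
\begin{equation}\label{eq:facts}
K\le\frac{2\iota}r=80H^2B^2\iota^2,\qquad K\mu\le\frac12,\qquad\frac{3B}\epsilon\le\tau_K\le\frac{6B}\epsilon,\qquad\Gamma\le(2K)^{\log_2(9H)}.
\end{equation}
The balls of radius $h/4$ around the landmarks are disjoint, so $|X|\le M$. We call $X$ \emph{dense} if every state is within Euclidean distance $h$ of a landmark. By Assumption~\ref{as:space}(i),
\begin{equation}\label{eq:osc}
|g(s)-g(s')|\le\Lambda\zeta\qquad\text{for }g\in\cB(\Lambda)\text{ and }\|s-s'\|_2\le h.
\end{equation}

The fits \eqref{eq:critic} and \eqref{eq:actor} obey a maximum principle.

\begin{lemma}\label{lem:fit}
Let $X$ be dense and $\cF(\Lambda)$ be $(\zeta/M)$-admissible. Given $y\in\RR^X$, let $\hat f$ minimize $\sum_x(f(x)-y_x)^2$ over $\cF(\Lambda)$, and let $\bar f$ be a nearest point to $\hat f$ in $\cB(\Lambda)$. Then $\nsup{\hat f-\bar f}\le\Lambda\zeta$, and
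\[
\nsup{\bar f-g}\le2\max_{x\in X}|y_x-g(x)|+4\Lambda\zeta\qquad\text{for every }g\in\cB(\Lambda).
\]
\end{lemma}

Lemma~\ref{lem:fit} controls a fitting error in the sup norm only. Its H\"older norm can be as large as the budget. There are two direct ways to handle such errors, and both are expensive. One can restart the comparison with exact PMD after each fit, but Theorem~\ref{thm:exact}(b) then multiplies the budget at every restart. Or one can always compare with the exact path from zero, but each fit then mixes old errors with new ones, and Theorem~\ref{thm:exact}(c) amplifies them again.

The schedule \eqref{eq:budget} combines the two. We compare iteration $k$ with the exact path restarted at $k^-$, the integer obtained by deleting the lowest binary one of $k$. Each iterate is then at most $J$ restarts away from zero, and each error is amplified at most $J$ times. Both losses are at most $\Gamma$, which is polylogarithmic in $1/\epsilon$.

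We say that iteration $k$ is \emph{accurate} if, for all $x\in X$ and $a\in\cA$, the set $I_{x,a}$ is nonempty and
\begin{equation}\label{eq:accurate}
\Bigl|\frac1{|I_{x,a}|}\sum_{i\in I_{x,a}}\bigl(Y_i-Q^{\pi_k}(s_i,a)\bigr)\Bigr|\le\frac{\xi}{\tau_k}.
\end{equation}

\begin{theorem}[Iteration complexity]\label{thm:track}
Suppose Assumptions~\ref{as:space} and~\ref{as:mdp} hold, the parameters are as in \eqref{eq:params}, the networks are $(\zeta/M)$-admissible, and $X$ is dense. If $k\le K$ and iterations $0,\dots,k-1$ of Algorithm~\ref{alg} are accurate, then
\[
e_k(\tau_kf_k)\le2,\qquad\nsup{V^{\pi_k}-V^\star}\le3B(1+r)^{-k}.
\]
\end{theorem}

Lemma~\ref{lem:fit} and Theorem~\ref{thm:track} are proved in Appendix~\ref{app:track}.

\subsection{Sample Complexity}

For $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{eq:samples}
T=\Bigl\lceil H\log\frac{2H\tau_K}{\xi}\Bigr\rceil,\qquad
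n_0=\Bigl\lceil\frac{C_0H^2(\sigma\tau_K+3B)^2}{\xi^2}\log\frac{K|\cA|M}{\delta}\Bigr\rceil,\qquad N=\lceil2n_0M\rceil .
\end{equation}

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:space} and~\ref{as:mdp}, $X$ is dense with probability at least $1-\delta/2$. Given any history with $e_k(\tau_kf_k)\le2$, where $k<K$, iteration $k$ is accurate with probability at least $1-\delta/(2K)$.
\end{lemma}

The proof is in Appendix~\ref{app:sample}. Although \eqref{eq:accurate} asks for accuracy of order $1/\tau_k$, the noise that the random actions add to a return is of the same order. For this reason only transition noise costs a factor $\epsilon^{-2}$.

\begin{theorem}[Total sample complexity]\label{thm:main}
Suppose Assumptions~\ref{as:space} and~\ref{as:mdp} hold, and let $\sigma$ be a noise level. Run Algorithm~\ref{alg} with the parameters \eqref{eq:params} and \eqref{eq:samples} and any $(\zeta/M)$-admissible networks. With probability at least $1-\delta$,
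\[
V^{\pi_K}(s)-V^\star(s)\le\epsilon\qquad\text{for all }s\in\cS.
\]
The number of samples is at most
\[
|\cA|\Bigl(\frac L\epsilon\Bigr)^{d/\alpha}\Bigl(1+\frac{\sigma^2}{\epsilon^2}\Bigr)\cdot\frac{(8/\omega)^d}{c_\rho}\,G^{1+d/\alpha}\log\frac M\delta,
\qquad G=\Bigl(2H\log\frac{e|\cA|}{\epsilon}\Bigr)^{C\log(2H)},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Suppose $X$ is dense and all iterations before $k$ are accurate. Theorem~\ref{thm:track} then supplies the hypothesis of Lemma~\ref{lem:noise} at iteration $k$. By a union bound over the first inaccurate iteration, with probability at least $1-\delta$ the set $X$ is dense and all iterations are accurate. Theorem~\ref{thm:track} and \eqref{eq:facts} now give the error bound.

The algorithm uses $O(K|\cA|NT)$ samples. By \eqref{eq:facts},
\[
M\le\frac{(8/\omega)^d}{c_\rho}\Bigl(\frac{24B\Gamma^2L}{\epsilon}\Bigr)^{d/\alpha},\qquad
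n_0=O\Bigl(H^2B^2\Gamma^2\Bigl(1+\frac{\sigma^2}{\epsilon^2}\Bigr)\log\frac{K|\cA|M}{\delta}\Bigr).
\]
Each of $B$, $K$ and $T$ is at most a fixed power of $2H\log(e|\cA|/\epsilon)$, and $\Gamma\le(2K)^{\log_2(9H)}$.
\end{proof}

For fixed $H$, the factor $G$ is polylogarithmic in $1/\epsilon$. Neither $D$ nor the network size appears in the bound. The rate cannot be improved, even with stronger access and a weaker objective.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix an integer $d\ge1$ and $\alpha\in(0,1]$. There is $c_0>0$ such that the following holds for all $\epsilon\le c_0$ and $\sigma\in[0,1]$. Let $\cS=[0,1]^d\times\{0,1\}$ with the Euclidean metric and uniform $\rho$. Suppose an algorithm makes at most $n$ queries to a generative model and achieves $\EE[V^{\hat\pi}(\rho)-V^\star(\rho)]\le\epsilon$ on every two-action MDP that has noise level $\sigma$ and satisfies Assumption~\ref{as:mdp} with $L=2$ and $\theta=\gamma=1/2$. Then
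\[
n\ge c_0\,\epsilon^{-d/\alpha}(1+\sigma^2/\epsilon^2).
\]
\end{theorem}

Here $V(\rho)=\EE_{s\sim\rho}V(s)$. The proof, in Appendix~\ref{app:sample}, is a standard Assouad argument.

\section{Conclusion and Discussion}\label{sec:disc}

NPMD does not need a noisy environment to exploit low intrinsic dimension. Small mirror steps keep its regression targets smooth, and a binary schedule of constraints preserves this under refitting. We close with the limits of the result.

\textbf{Dependence on the horizon.}
Theorem~\ref{thm:exact} is polynomial in $H$, but Theorem~\ref{thm:main} contains $H^{O(\log H)}$. On kernels that are smooth in total variation, the bound of \citet{xu} is better in this respect. We do not know whether Algorithm~\ref{alg} admits a polynomial bound, or whether a constant budget attains the optimal exponent.

\textbf{Coverage.}
Assumption~\ref{as:space}(ii) is a quantitative full-support condition, and we do not address exploration. It replaces the mismatch and concentrability conditions of \citet{xu} and is not comparable to them. Those conditions can fail for simple stable systems. For $s'=s/2$ on $[0,1]^d$ with uniform $\rho$, the visitation density is unbounded once $\gamma2^d\ge1$.

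\textbf{Large steps.}
Theorem~\ref{thm:rough} shows that networks of polynomial description length cannot follow exact PMD at a large ratio. It does not rule out fitted variants that leave the exact path and still converge.

\textbf{Computation and nonsmooth dynamics.}
As in \citet{xu}, we assume that the constrained fits can be solved, and we do not analyze their training by gradient descent. Assumption~\ref{as:mdp} excludes discontinuities such as hard termination. For strongly expanding systems it forces a small $\alpha$.

\appendix

\section{Proofs for the Exact Iterates}\label{app:exact}

\subsection{Supporting Lemmas}
On the convex set $\Omega=\{(x,y)\in\RR^{|\cA|}\times\RR^{|\cA|}:\nsup{x-y}\le B\}$, define
\[
W(x,y)=\ip{p(x)}{y},\qquad R(x,y)=\psi(x)+rW(x,y)-\psi(x+ry).
\]

\begin{lemma}\label{lem:finite}
Let $rB\le1/4$. On $\Omega$ we have $0\le R\le2r^2B^2$ and
\begin{align*}
|W(x,y)-W(x',y')|&\le2B\nsup{x-x'}+\nsup{y-y'},\\
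|R(x,y)-R(x',y')|&\le4r^2B^2\nsup{x-x'}+3r^2B\nsup{y-y'}.
\end{align*}
\end{lemma}
\begin{proof}
Regard vectors as functions of a random action. If $a\sim p(u)$, then $\Pr(-\log p_a(u)>t)\le|\cA|e^{-t}$. So $-\log p_a(u)$ is stochastically dominated by $\log|\cA|$ plus a standard exponential variable. It is nonnegative and differs from $u_a$ by a constant. Hence $u$ has standard deviation at most $\log|\cA|+\sqrt2\le B$ under $p(u)$.

Let $(x,y)\in\Omega$, $t\in[0,1]$ and $u=x+try$. Since $(1+tr)y=u+(y-x)$, we obtain
\begin{equation}\label{eq:var}
\Var_{p(x+try)}(y)\le4B^2 .
\end{equation}
The derivative of $W$ in the direction $(\dot x,\dot y)$ is $-\Cov_{p(x)}(\dot x,y)+\ip{p(x)}{\dot y}$. By \eqref{eq:var}, its absolute value is at most $2B\nsup{\dot x}+\nsup{\dot y}$.

Taylor's formula gives
\[
R(x,y)=r^2\int_0^1(1-t)\Var_{p(x+try)}(y)\,dt\in[0,2r^2B^2].
\]
The derivative of $\Var_{p(u)}(y)$ in the direction $(\dot u,\dot y)$ is $-\EE[(\dot u-\EE\dot u)(y-\EE y)^2]+2\Cov(y,\dot y)$. By \eqref{eq:var}, its absolute value is at most $8B^2\nsup{\dot u}+4B\nsup{\dot y}$. Taking $\dot u=\dot x+tr\dot y$ bounds the derivative of $R$ by $4r^2B^2\nsup{\dot x}+r^2(4rB^2+2B)\nsup{\dot y}$. Now use $rB\le1/4$ and integrate along segments in $\Omega$.
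\end{proof}

Both functions vanish at $(0,0)\in\Omega$. Suppose $(z(s,\cdot),y(s,\cdot))\in\Omega$ for all $s$. Applying Lemma~\ref{lem:finite} to a state and the origin, and then to two states, gives
\begin{equation}\label{eq:comp}
\ns{W(z,y)}\le2B\ns{z}+\ns{y},\qquad\ns{R(z,y)}\le4r^2B^2\ns{z}+3r^2B\ns{y}.
\end{equation}

\begin{lemma}\label{lem:tube}
Suppose Assumption~\ref{as:mdp} holds and $rB\le1/4$. Let $e_k(z),e_k(z')\le4$, and put $y=\tau_kQ^{\pi_z}$ and $y'=\tau_kQ^{\pi_{z'}}$. Then:
\begin{enumerate}
\item[(i)] $\nsup{z-y}\le B$, $\nsup{z-\tau_kQ^\star}\le B$, and $\nsup{V^{\pi_z}-V^\star}\le3B/\tau_k$;
\item[(ii)] $\nsup{y-y'}\le2HB\nsup{z-z'}$;
\item[(iii)] $\ns{y}\le H(\tau_k+2B\ns{z})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The maps $u\mapsto\tau_kc+\gamma\cP\ip{\pi_z}{u}$ and $u\mapsto\tau_kc+\gamma\cP\min_au$ are $\gamma$-contractions with fixed points $y$ and $\tau_kQ^\star$. By \eqref{eq:softmin}, each moves $z$ by at most $4+\log|\cA|$. This gives the first two bounds. The third follows from
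\[
\tau_kV^{\pi_z}=\ip{\pi_z}{y}\le\min_az+\log|\cA|+B\le\tau_kV^\star+3B.
\]

(ii) We have $y=\tau_kc+\gamma\cP W(z,y)$, and likewise for $y'$. By (i), Lemma~\ref{lem:finite} applies and gives $\nsup{y-y'}\le\gamma(2B\nsup{z-z'}+\nsup{y-y'})$.

(iii) We may assume $\ns{z}<\infty$. We first check that $\ns{y}<\infty$. Let $Q_0=0$ and $Q_{m+1}=c+\gamma\cP\ip{\pi_z}{Q_m}$. Then $\nsup{Q_m}\le H$. Since $\|p(x)-p(x')\|_1\le\nsup{x-x'}$, we get $\ns{Q_{m+1}}\le1+\theta(\ns{Q_m}+H\ns{z})$. Passing to the uniform limit,
\begin{equation}\label{eq:crude}
\ns{Q^{\pi_z}}\le H(1+H\ns{z}).
\end{equation}
By \eqref{eq:comp} we also have $\ns{y}\le\tau_k+\theta(2B\ns{z}+\ns{y})$. As $\ns y$ is finite, this can be rearranged into (iii).
\end{proof}

\begin{remark}\label{rem:crude}
The bound \eqref{eq:crude} uses no condition on the defect or on $r$. It gives $1+\ns{z_{k+1}}\le(1+H^2\eta_k)(1+\ns{z_k})$. Hence exact PMD satisfies $\ns{Q^{\pi_{z_k}}}\le e^{O(k^2)}$ for any fixed $r$ and $H$.
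\end{remark}

\subsection{Proof of Theorem~\ref{thm:exact}}
Since $B\ge4$, the condition on $r$ gives $\mu\le r/2$ and $rHB\le1/80$. For $m\ge j$, write $z_m=S_{j,m}z$, $V_m=V^{\pi_{z_m}}$, $y_m=\tau_mQ^{\pi_{z_m}}$ and $R_m=R(z_m,y_m)$. Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:rec}
\Phi(z_{m+1})-\tau_{m+1}c=\Phi(z_m)-\tau_mc+\gamma\cP R_m,\qquad0\le R_m\le r\tau_m(V_m-V_{m+1}).
\end{equation}

\emph{Part (a).} Let $\Psi_m=\tau_mV_m-\psi(z_m)$. Since $\psi(z_{m+1})-\psi(z_m)=r\tau_mV_m-R_m$, at every state
\begin{equation}\label{eq:lyap}
\Psi_m-\Psi_{m+1}=(1+r)\tau_m(V_m-V_{m+1})-R_m\ge R_m/r .
\end{equation}
If $e_m(z_m)\le4$, then $-2B\le\Psi_m\le B$ by Lemma~\ref{lem:tube}(i) and \eqref{eq:softmin}, and $R_m\le2r^2B^2$ by Lemma~\ref{lem:finite}.

We use induction on $k$; the case $k=j$ is trivial. Suppose $e_m(z_m)\le3$ for $j\le m<k$. One step of \eqref{eq:rec} gives $e_k(z_k)\le4$. Summing \eqref{eq:lyap} then gives $\sum_{m=j}^{k-1}R_m\le3rB$ at every state. The sum is also at most $2(k-j)r^2B^2$. Summing \eqref{eq:rec} proves (a) and shows that $e_k(z_k)\le3$. In particular, Lemma~\ref{lem:tube} applies along the whole path.

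\emph{Part (b).} All $\ns{z_m}$ are finite by \eqref{eq:crude}. By \eqref{eq:comp}, Lemma~\ref{lem:tube}(iii) and \eqref{eq:equiv},
\[
\ns{R_m}\le10r^2HB^2\ns{z_m}+3r^2HB\tau_m\le\mu\ns{\Phi(z_m)}+r\tau_m .
\]
By \eqref{eq:rec}, the numbers $\phi_m=\ns{\Phi(z_m)}/\tau_m$ therefore satisfy
\[
\phi_{m+1}\le\frac{(1+r/2)\phi_m+2r}{1+r}\le\max\{\phi_m,4\}.
\]
Since $\phi_j\le2\Lambda$, we get $\phi_k\le4\Lambda$. Now \eqref{eq:equiv} gives (b).

\emph{Part (c).} Mark the path started at $z'$ by primes. By Lemma~\ref{lem:finite}, Lemma~\ref{lem:tube}(ii) and \eqref{eq:equiv},
\[
\nsup{R_m-R_m'}\le10r^2HB^2\nsup{z_m-z'_m}\le\mu\nsup{\Phi(z_m)-\Phi(z'_m)}.
\]
So $\nsup{\Phi(z_m)-\Phi(z'_m)}$ grows by a factor of at most $1+\mu$ per step. Applying \eqref{eq:equiv} at both ends gives (c).

Finally, take $j=0$, $z=0$ and $\Lambda=1$. Parts (a) and (b), with Lemma~\ref{lem:tube}(i) and (iii), give the error bound and $\ns{Q^{\pi_{z_k}}}\le H(1+8HB)\le9H^2B$. \qed

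\section{Proof of Theorem~\ref{thm:rough}}\label{app:rough}

We build a finite deterministic MDP on which PMD magnifies a change in one cost by $2^{n^2}$. We then run a continuum of copies side by side.

Start with an absorbing node $o$ of zero cost. Each new node will point only to existing nodes, so adding it does not change PMD on them. Write $V_k,Q_k$ for the values at iteration $k$. By Lemma~\ref{lem:step}, $V_k$ is nonincreasing in $k$. For $k\ge1$, put
\[
\bar V_k=\frac{\sum_{l<k}\eta_lV_l}{\sum_{l<k}\eta_l},\qquad b_k=\bar V_k-V_k\ge V_{k-1}-V_k .
\]

\paragraph{Step 1: Ties.}
Given nodes $x,x'$ and $k\ge1$, define a new node $[x,x']_k$. Action~1 leads to $x$ at cost $\frac12(\bar V_k(x')-\bar V_k(x))_+$. Action~2 leads to $x'$ at cost $\frac12(\bar V_k(x)-\bar V_k(x'))_+$. At iteration $k$ the two logits of this node agree, so its policy is uniform. Its gap is
\begin{equation}\label{eq:gap}
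Q_k([x,x']_k,2)-Q_k([x,x']_k,1)=\tfrac12\bigl(b_k(x)-b_k(x')\bigr).
\end{equation}
If all existing costs lie in $[0,\frac12]$, then all values lie in $[0,1]$, and the new costs also lie in $[0,\frac12]$.

\paragraph{Step 2: Nodes whose value drops at a prescribed time.}
Let both actions at $u_0$ lead to $o$, with costs $0$ and $\frac12$. For $1\le k<2n$, let $u_k=[u_{k-1},o]_k$. At iteration $k$ the policy at $u_k$ is uniform. Call its gap $g_k$, so that $g_0=\frac12$ and $g_k=\frac12b_k(u_{k-1})$. If $g_k\ge8^{-k}/2$, then $\eta_kg_k\ge2$, and Lemma~\ref{lem:step} gives
\[
b_{k+1}(u_k)\ge V_k(u_k)-V_{k+1}(u_k)\ge\tfrac12\tanh(\eta_kg_k/2)\,g_k\ge g_k/4 .
\]
By induction, $b_k(u_{k-1})\ge8^{-k}$ for $1\le k\le2n$.

\paragraph{Step 3: Amplification.}
Let $A=64^{-n}/40$ and $t_0=2^{-n^2}A$. Add a node $x_0$ at which both actions lead to $o$ at cost $t$. Unprimed quantities refer to $t=0$ and primed ones to $t=t_0$. All tie costs are computed for $t=0$ and then held fixed.

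We claim that for $i=0,\dots,n$, after adding at most $i$ more nodes, there are a node $x$ and a time $j\in[n,n+i]$ with
\[
|V'_j(x)-V_j(x)|\ge A_i:=2^{ni}t_0 .
\]
For $i=0$, take $x_0$ and $j=n$. Suppose the claim holds for some $i<n$. Let $\lambda_k=\frac12\sum_{l<k}\eta_l(V'_l(x)-V_l(x))$. Then $|\lambda_{j+1}-\lambda_j|\ge\eta_nA_i/2$, so some $k\in\{j,j+1\}$ has $|\lambda_k|\ge\eta_nA_i/4$.

Since $b_k(o)=0$, Step~2 provides $x'\in\{o,u_{k-1}\}$ with $|b_k(x)-b_k(x')|\ge8^{-k}/2$. Add $\hat x=[x,x']_k$. By \eqref{eq:gap}, its gap $g$ satisfies $|g|\ge64^{-n}/4=10A$.

The values at $x'$ do not depend on $t$. For $t=t_0$, the logits at $\hat x$ thus differ by $\lambda_k$ at iteration $k$. Action~1 then has probability $p'=1/(1+e^{\lambda_k})$, and $|p'-\frac12|\ge\frac15\min\{|\lambda_k|,1\}$. Moreover,
\[
V'_k(\hat x)-V_k(\hat x)=\tfrac{p'}2\bigl(V'_k(x)-V_k(x)\bigr)-(p'-\tfrac12)g .
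\]
So at one of the nodes $x,\hat x$, the difference $|V'_k-V_k|$ is at least
\[
\tfrac12|p'-\tfrac12||g|\ge\min\{A\eta_nA_i/4,\ A\}\ge A_{i+1}.
\]
The last step uses $A\eta_n/4\ge(161/64)^n\ge2^n$ and $A_{i+1}\le A_n=A$. This proves the claim.

Let $x$ and $k$ be the node and time obtained for $i=n$. Add a node $x_\star$ at which both actions lead to $x$ at zero cost. Then $|Q'_k(x_\star,1)-Q_k(x_\star,1)|\ge A/2$. There are at most $3n+3$ nodes, and we pad with absorbing nodes to reach this number.

\paragraph{Step 4: The continuous system.}
Identify the nodes with the standard basis of $\RR^{3n+3}$, and let $\cS$ be their product with $[0,1]$. Actions change the node as above and keep the coordinate $v\in[0,1]$. The nodes are equidistant, so these maps are $1$-Lipschitz. Exact PMD runs separately for each $v$.

Split $[0,1]$ into $m=2^{n^2}$ equal intervals. For $\beta\in\{0,1\}^m$, let the cost $t_\beta(v)$ at $x_0$ equal $\beta_it_0$ on the middle half of interval $i$ and fall linearly to zero at its ends. Its slope is at most $4mt_0=4A\le1$, so the whole cost function is $1$-Lipschitz.

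By the Varshamov--Gilbert bound, there are at least $2^{m/8}$ strings $\beta$ with pairwise Hamming distance at least $m/8$. For any two of them, the functions $Q_k(\cdot,1)$ differ by at least $A/2$ on a set of $\rho$-measure at least $1/(16(3n+3))$. Their $L^2(\rho)$ distance is thus at least $A/(8\sqrt{3n+3})\ge2^{-11n}$. For $\beta\ne0$, the function $Q_k((x_\star,\cdot),1)$ changes by at least $A/2$ over a distance $1/(4m)$. Its Lipschitz constant is therefore at least $2mA\ge2^{n^2-11n}$. \qed

\section{Proofs for Iteration Complexity}\label{app:track}

\subsection{Proof of Lemma~\ref{lem:fit}}
Let $\varepsilon=\Lambda\zeta/M$, so that $\nsup{\hat f-\bar f}\le\varepsilon\le\Lambda\zeta$. Let $\|\cdot\|_X$ be the Euclidean norm on $\RR^X$. The ball $\cB(\Lambda)$ is convex and compact. Let $u$ minimize $\|u-y\|_X$ over it; the values of $u$ on $X$ are unique.

Fix $g\in\cB(\Lambda)$ and put $E=\max_x|y_x-g(x)|$. Consider $\tilde u=\min\{\max\{u,g-E\},g+E\}$. It satisfies $[\tilde u]\le\Lambda L$ and lies between $u$ and $g$, so it belongs to $\cB(\Lambda)$. At each landmark it is at least as close to $y_x$ as $u$ is. By uniqueness, $\tilde u=u$ on $X$. Hence $|u-g|\le E$ on $X$.

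Some network is within $\varepsilon$ of $u$, so $\|\bar f-y\|_X\le\|u-y\|_X+2\varepsilon\sqrt M$. Also $\|u-y\|_X\le\|g-y\|_X\le E\sqrt M$. The projection inequality now gives
\[
\|\bar f-u\|_X^2\le\|\bar f-y\|_X^2-\|u-y\|_X^2\le4\varepsilon ME+4\varepsilon^2M\le(E+2\varepsilon M)^2 .
\]
Thus $|\bar f-g|\le2E+2\Lambda\zeta$ on $X$. Since $X$ is dense, \eqref{eq:osc} extends this to $\cS$ at the cost of another $2\Lambda\zeta$. \qed

\begin{remark}
If the fits minimize $\max_x|f(x)-y_x|$ instead, then $\zeta$-admissibility suffices, because the triangle inequality gives $|\bar f-g|\le2E+2\Lambda\zeta$ on $X$ directly. Theorem~\ref{thm:main} then holds for the convolutional networks of \citet{xu} with $\tilde O(D^3\epsilon^{-d/\alpha})$ parameters.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:track}}
Let $\bar f_0=0$, and for $j\ge1$ let $\bar f_j(\cdot,a)$ be a nearest point to $f_j(\cdot,a)$ in $\cB(\Lambda_j)$. In this proof, $z_j=\tau_jf_j$ and $\bar z_j=\tau_j\bar f_j$. For $j\le K$ we have $\Lambda_j\le(4H)^J\le\Gamma$, and hence
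\begin{equation}\label{eq:bar}
\ns{\bar z_j}\le\Lambda_j\tau_j,\qquad\nsup{z_j-\bar z_j}\le\tau_j\Lambda_j\zeta\le\xi .
\end{equation}
For $j\ge1$, let $2^{i(j)}$ be the largest power of two that divides $j$, and put $j^-=j-2^{i(j)}$. Then $\Lambda_j=4H\Lambda_{j^-}$. Define $\Delta_i=8\xi(1+8H)^i$, so that
\begin{equation}\label{eq:Delta}
\Delta_i=8\xi+8H\sum_{l<i}\Delta_l,\qquad\sum_{i<J}\Delta_i\le\xi(\Gamma-1)=\tfrac14-\xi .
\end{equation}
We prove by induction that
\begin{equation}\label{eq:ind}
\nsup{\bar z_j-S_{j^-,j}\bar z_{j^-}}\le\Delta_{i(j)}\qquad\text{for }1\le j\le k.
\end{equation}

\paragraph{Step 1: The defects stay small.}
Suppose \eqref{eq:ind} holds up to some index $m\le K$. We show that for all $j\le m$,
\begin{equation}\label{eq:defect}
e_j(\bar z_j)\le1.6-2\xi,\qquad e_j(z_j)\le1.6 .
\end{equation}
This is true for $j=0$. If it is true for smaller indices, then Theorem~\ref{thm:exact}(a) and \eqref{eq:equiv} give
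\[
e_j(\bar z_j)\le e_{j^-}(\bar z_{j^-})+2(j-j^-)r^2B^2+2\Delta_{i(j)} .
\]
Iterate this along $j,j^-,(j^-)^-,\dots,0$. The indices $i(\cdot)$ that occur are distinct and smaller than $J$. Also $2Kr^2B^2\le K\mu/5\le0.1$. So \eqref{eq:Delta} gives the first bound in \eqref{eq:defect}. The second follows from \eqref{eq:bar} and \eqref{eq:equiv}.

It also follows that exact paths started from these $\bar z_j$ have defect at most $1.7$ up to time $K$.

\paragraph{Step 2: One update is close to an exact step.}
Suppose in addition that $m<k$, so iteration $m$ is accurate. Let $\bar Q$ be the state-action value function of $\pi_{\bar z_m}$. Lemma~\ref{lem:tube} and \eqref{eq:bar} give
\[
\ns{\bar Q}\le3HB\Lambda_m,\qquad\tau_m\nsup{Q^{\pi_m}-\bar Q}\le2HB\xi .
\]
Together with \eqref{eq:accurate} and \eqref{eq:osc}, this yields
\[
\tau_m|\bar Y_{x,a}-\bar Q(x,a)|\le\xi+2HB\xi+3HB\xi\le6HB\xi .
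\]
Lemma~\ref{lem:fit} with $g=\bar Q(\cdot,a)$ now gives $\tau_m\nsup{q_m-\bar Q}\le12HB\xi+15HB\xi$.

The target in \eqref{eq:actor}, multiplied by $\tau_{m+1}$, is $\tilde z=z_m+r\tau_mq_m$. Since $27rHB\le1$,
\begin{equation}\label{eq:onestep}
\nsup{\tilde z-S_{m,m+1}\bar z_m}\le\xi+27rHB\xi\le2\xi .
\end{equation}

\paragraph{Step 3: The binary carry.}
Let $i=i(m+1)$ and $j_l=m+1-2^l$ for $0\le l\le i$. Then $j_0=m$ and $j_i=(m+1)^-$. For $l<i$ we have $i(j_l)=l$ and $j_l^-=j_{l+1}$. Put $g_l=S_{j_l,m+1}\bar z_{j_l}$.

For $l<i$, the functions $g_l$ and $g_{l+1}$ are the images under $S_{j_l,m+1}$ of $\bar z_{j_l}$ and $S_{j_{l+1},j_l}\bar z_{j_{l+1}}$. These two starting points have defect at most $2$ by Step~1, and are within $\Delta_l$ of each other by \eqref{eq:ind}. Since $(1+\mu)^K\le2$, Theorem~\ref{thm:exact}(c) gives $\nsup{g_l-g_{l+1}}\le4H\Delta_l$. With \eqref{eq:onestep},
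\[
\nsup{\tilde z-g_i}\le2\xi+4H\sum_{l<i}\Delta_l .
\]
By Theorem~\ref{thm:exact}(b) and \eqref{eq:bar},
\[
\ns{g_i}\le4H\Lambda_{(m+1)^-}\tau_{m+1}=\Lambda_{m+1}\tau_{m+1}.
\]
So $g_i/\tau_{m+1}$ lies within the budget of the new actor. Applying Lemma~\ref{lem:fit} to it for each action gives
\[
\nsup{\bar z_{m+1}-g_i}\le2\Bigl(2\xi+4H\sum_{l<i}\Delta_l\Bigr)+4\xi=\Delta_i .
\]
This is \eqref{eq:ind} for $j=m+1$, which completes the induction. The theorem follows from \eqref{eq:defect} with $j=k$ and Lemma~\ref{lem:tube}(i). \qed

\section{Proofs for Sample Complexity}\label{app:sample}

\subsection{Proof of Lemma~\ref{lem:noise}}
Take a maximal subset of $\cS$ with Euclidean distances greater than $h/4$. It has at most $2^dM\le M^2$ points. The balls of radius $h/4$ around them cover $\cS$, and each has mass at least $1/M$. Except with probability $M^2e^{-2n_0}\le\delta/2$, each ball contains one of the $N$ initial draws. Every draw is within $h/2$ of a landmark, so $X$ is then dense.

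Now fix $k$, $x$ and $a$. The count $|I_{x,a}|$ is binomial with mean at least $2n_0$. By Chernoff's bound, it is at least $n_0$ except with probability $e^{-n_0/4}$.

Condition on the starting states. Extend one rollout $(s^0,a^0,s^1,a^1,\dots)$ forever, and call its discounted cost $Y^\infty$. Truncation changes this by at most $He^{-T/H}\le\xi/(2\tau_k)$. Substituting $c=Q^\star-\gamma\cP V^\star$ gives
\[
Z:=Y^\infty-Q^\star(s^0,a^0)=\sum_{t\ge1}\gamma^t\Bigl[\bigl(Q^\star(s^t,a^t)-V^\star(s^t)\bigr)+\bigl(V^\star(s^t)-\cP V^\star(s^{t-1},a^{t-1})\bigr)\Bigr].
\]
The second difference is at most $\sigma$ in absolute value. For the first, Lemma~\ref{lem:tube}(i) with $z=\tau_kf_k$ gives
\[
0\le\tau_k\bigl(Q^\star(s,a')-V^\star(s)\bigr)\le z(s,a')-\min_{a''}z(s,a'')+2B\le-\log\pi_k(a'|s)+2B .
\]
Therefore
\[
|Z|\le\frac H{\tau_k}(\sigma\tau_k+2B+U),\qquad U=-(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\log\pi_k(a^t|s^t).
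\]
Since $\EE[1/\pi_k(a^t|s^t)]=|\cA|$, Jensen's inequality gives $\EE e^U\le|\cA|$. Let $b=2H(\sigma\tau_k+3B)/\tau_k$. By Jensen's inequality again,
\[
\EE e^{|Z|/b}\le\exp\Bigl(\frac{\sigma\tau_k+2B+\log|\cA|}{2(\sigma\tau_k+3B)}\Bigr)\le e^{1/2}<2 .
\]

We use Bernstein's inequality \citep[Section 2.8]{vershynin} in the following form. If $m$ independent variables satisfy $\EE e^{|Z|/b}\le2$ and $0<t\le b$, then their average deviates from its mean by more than $t$ with probability at most $2e^{-c_1mt^2/b^2}$, for an absolute constant $c_1>0$.

Here $Z-\EE Z=Y^\infty-Q^{\pi_k}(s^0,a)$. Take $t=\xi/(2\tau_k)$, so that $t/b\ge\xi/(4H(\sigma\tau_K+3B))$. For $C_0$ large enough, the two failure probabilities sum to at most $\delta/(2K|\cA|M)$. A union bound over $x$ and $a$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\cA=\{\pm1\}$. Split $[0,1]^d$ into $m^d$ equal cubes $C_j$. For signs $\beta\in\{\pm1\}^{m^d}$, define $g(v)=\frac14\beta_j\operatorname{dist}(v,\partial C_j)^\alpha$ on $C_j$. Then $[g]\le\frac12$, $\nsup{g}\le m^{-\alpha}/4$, and $\int|g|=c_2m^{-\alpha}$ for a constant $c_2(d,\alpha)>0$.

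On the layer $[0,1]^d\times\{1\}$, choose points $u_0,u_1$ with $\|u_1-u_0\|_2^\alpha=\sigma$. Every state $s$ of this layer is absorbing and costs $\frac12\min\{1,\|s-u_0\|_2^\alpha\}$. So $u_0$ has value $0$ and $u_1$ has value $\sigma$. At the states $(v,0)$ we use one of two models.
\begin{itemize}
\item If $\sigma<m^{-\alpha}$, action $a$ costs $\frac12+ag(v)$ and leads to $u_0$.
\item If $\sigma\ge m^{-\alpha}$, action $a$ costs $\frac12$. It leads to $u_1$ with probability $\frac12+ag(v)/\sigma$, and to $u_0$ otherwise.
\end{itemize}
In both models $\ns{c}\le1$, and $\sigma$ is a noise level. For any function $\varphi$, the H\"older constant of $\cP\varphi$ within a layer is at most $[\varphi]$. The layers are at distance one, so across layers it is at most $2\nsup{\varphi}$. Thus Assumption~\ref{as:mdp} holds with $L=2$ and $\theta=\frac12$.

On $C_j$, action $\beta_j$ is worse than action $-\beta_j$ by at least $|g(v)|$. Let $\mathrm{TV}_{\beta,j}$ be the total variation distance between the laws of the interaction under $\beta$ and under $\beta$ with its $j$-th sign flipped. Let $\overline{\mathrm{TV}}$ be its average over $\beta$ and $j$. Pairing the two values of each sign shows that the expected suboptimality, averaged over $\beta$, is at least
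\[
\tfrac14\,c_2m^{-\alpha}\,(1-\overline{\mathrm{TV}}).
\]

Let $n_j$ be the number of queries in $C_j\times\{0\}$. In the first model, $\mathrm{TV}_{\beta,j}\le\EE_\beta n_j$, so $\overline{\mathrm{TV}}\le nm^{-d}$. In the second, each such query contributes KL divergence at most $\frac43m^{-2\alpha}/\sigma^2$. Pinsker's and Jensen's inequalities then give $\overline{\mathrm{TV}}\le(nm^{-d-2\alpha}/\sigma^2)^{1/2}$.

Hence, if $n\le\frac14m^d\max\{1,\sigma^2m^{2\alpha}\}$, some $\beta$ has expected suboptimality at least $c_2m^{-\alpha}/8$. For $m=\lfloor(c_2/(16\epsilon))^{1/\alpha}\rfloor$ this is at least $2\epsilon$, which proves the theorem. \qed

\end{document}
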